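# Wrong Consensus in Local Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic Bayesian agents in a connected undirected network each receive one signal about a binary state, and then repeatedly observe their neighbors' best guesses. With atomless private beliefs, large societies are known to learn the state when the network is common knowledge. We show that this can fail when agents see only their local networks and share a correct prior about the rest. For weak and sufficiently skewed signals, every large network of bounded degree can have prior probability close to one and still, with high probability, settle on the same action in both states. For every bounded signal structure, almost every large regular network of sufficiently high fixed degree can have prior probability bounded away from zero and, with high probability, settle on the wrong action in both states. Consequently, a growing sequence of networks learns for all atomless signals, under all priors that give it non-vanishing probability, if and only if its maximum degree diverges. The proofs construct priors under which simple rules of thumb are exactly Bayesian.

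JEL: D82, D83, D85

Keywords: Bayesian learning, local networks, network uncertainty, wisdom of crowds.

## 1 Introduction

People see what their friends do, but they seldom know whom those friends are watching. A friend who changes his mind may be passing on the verdict of a well-informed crowd, or the hunch of one stranger. This paper asks whether rational agents can overcome such ignorance by observing one another for long enough.

Take a rumor that a job training program is useless. A resident sees her neighbors give up on the program, and none of them goes back. If she knew that they all move in a small circle, she would discount their behavior. But she thinks they may have heard from someone well connected, and that a false story would not have reached them in this way. So she gives up too. Everyone may reason like this, correctly, in a community where nobody is well connected.

Two strands of the literature bear on this story. Li and Tan (2016, 2020) study agents who know only their neighbors and the links among them, and who treat this local network as the whole society. Their agents learn correctly in social quilts and can fail badly elsewhere. They mention a fully Bayesian alternative, with a common prior over networks, and set it aside as intractable. This leaves open how much harm is done by local knowledge itself, as distinct from the behavioral assumption.

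The second strand keeps full rationality and makes the network common knowledge. Its central positive result is due to Mossel, Sly and Tamuz (2014). If private beliefs are atomless, myopic agents who repeatedly observe their neighbors' actions learn the state with high probability in every large connected undirected network, however weak the signals are. Repeated two-way observation thus appears to cure the wrong herds of sequential models.

This paper combines the local knowledge of the first strand with the rationality of the second. We make one change to the model of Mossel, Sly and Tamuz: the network is drawn from a common prior, and each agent sees only her local network. Every possible network is connected and undirected, so each would learn if it were commonly known. We obtain three results.

First, a small doubt about the network can destroy learning. Fix a degree bound, and let signals be weak and sufficiently skewed, with rare news favoring one state. For *every* large network that respects the bound, there is a prior under which this network is nearly certain, and yet its agents converge to the same action in both states with high probability (Theorem 1). The doubt required is of the order of the strength of one signal. Society is then wrong almost half of the time.

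Second, failure is possible for *every* bounded signal structure. For almost every large regular network of sufficiently high fixed degree, some prior leads all its agents to the wrong action in both states, with high probability (Theorem 2). The prior probability of this network may be small, but it does not shrink as the population grows.

Third, these failures are tight (Theorem 3). Unbounded signals guarantee learning under every prior, so the distinction between bounded and unbounded signals of Smith and Sørensen (2000) returns. And a sequence of networks learns robustly for all signals exactly when its maximum degree diverges. Egalitarian networks are the wise ones in Golub and Jackson (2010) and Mossel, Sly and Tamuz (2015). Under local knowledge, myopic agents in such networks are the vulnerable ones.

The difficulty is that Bayesian play in a large network is very hard to compute. We therefore work backwards. We choose a rule of thumb, and construct other networks in which an agent has the same local network and the rule is optimal. The agents in those networks must be rational too, and the networks must have bounded total weight although every agent needs them.

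The closest earlier failure is in Lobel and Sadler (2015). Their agents act once, in sequence, and correlation between randomly drawn neighborhoods can obstruct learning. Our agents observe each other forever, in a model where no large known network fails. Breza, Chandrasekhar and Tahbaz-Salehi (2018) document how little people know about their networks, and illustrate the consequences with stylized examples. Jackson, Malladi and McAdams (2026) find a fragility caused by uncertainty about noise in relayed messages. In our model there is no such noise.

Our constructions owe their spirit to Rubinstein (1989) and Weinstein and Yildiz (2007), where perturbed beliefs select behavior. They are also related to the networks that Hązła et al. (2021) build to make Bayesian agents compute. Our positive results adapt known arguments, which we credit where they appear.

Section 2 sets up the model, and Section 3 develops the method. Section 4 contains the main theorems. Section 5 considers richer messages and concludes. Proofs are in the Appendix.

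## 2 Bayesian learning with local knowledge

### 2.1 Model setup

The set of agents is $g=\{1,\dots,n\}$. A *network* is a connected undirected graph on $g$. In a network $G$, let $N_i$ be the set of $i$'s neighbors and let $g_i=N_i\cup\{i\}$. Her *local network* $G_i$ is the labeled subgraph induced on $g_i$. The actual network $\Gamma$ is drawn from a common prior $\pi$, and agent $i$ observes $\Gamma_i$.

The state $\theta\in\{0,1\}$ is uniform, and $P_\theta$ denotes probability given the state. Each agent receives one signal $x_i$, which we identify with its log-likelihood ratio. Given $\theta$, signals are i.i.d. with law $F_\theta$, so $dF_1/dF_0(x)=e^x$. Throughout, these laws are atomless, and the network is independent of the state and the signals. Signals are *bounded* if $|x|\le L$ for some $L$. They are *unbounded* if their support is unbounded both above and below.

In each period $t=1,2,\dots$, agent $i$ chooses the action $a_i(t)\in\{0,1\}$ that is most likely to equal $\theta$. She knows her signal and her *history*. A history of length $t$ consists of her local network and the actions of $g_i$ in periods $1,\dots,t$.

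Let $Q_\theta(h)$ be the probability of the history $h$ in state $\theta$ when $i$'s own actions are held fixed at those in $h$. Let $J(h)$ be the set of signals for which she would take those actions along $h$. Her signal affects others only through her actions. Hence the joint law of her signal and history in state $\theta$ is

$$F_\theta(dx)\,\mathbf 1\{x\in J(h)\}\,Q_\theta(h).\tag{1}$$

She therefore plays 1 if $e^xQ_1(h)>Q_0(h)$, and 0 otherwise. This defines strategies recursively at all histories, and ties have probability zero. We call the outcome *Bayesian play*.

Put $\delta_\theta=F_\theta(x>0)$, so that $0<\delta_0<\delta_1<1$. Put $\lambda_1=\log(\delta_1/\delta_0)$ and $\lambda_0=\log\frac{1-\delta_0}{1-\delta_1}$. The first two actions do not depend on the prior:

$$a_i(1)=\mathbf 1\{x_i>0\},\qquad a_i(2)=\mathbf 1\Big\{x_i+\sum_{j\in N_i}\big[\lambda_1a_j(1)-\lambda_0(1-a_j(1))\big]>0\Big\}.\tag{2}$$

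Society *learns* if every agent plays $\theta$ from some period on.

**Benchmark** (Mossel, Sly and Tamuz 2014, Theorems 1 and 3). *For every signal structure there is a sequence $q(n)\to1$ such that, if $\pi$ is concentrated on any one network with $n$ agents, society learns with probability at least $q(n)$.*

### 2.2 Remarks and an illustrating example

Our agents have the network knowledge of Assumption A1 in Li and Tan (2016), but their model of the world is correct. They also know the population size. Unlike Li and Tan's agents, they observe actions and not posteriors. Section 5.1 shows that this difference is essential.

**Example 1.** Place the agents on a circle, and let positive signals be rare and relatively strong. Suppose each agent plays 1 as soon as she or a neighbor has done so. Then one positive signal converts everybody, whatever the state.

This is not rational if the circle is known. An agent who first sees a 1 in period $t$ infers that the nearest $2t-1$ signals are negative. For large $t$ she rejects the rumor.

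Now let her entertain a second network, in which her neighbors would switch in period $t$ only on hearing from an expert. Long waits are exponentially rare on the circle. So an exponentially small probability of the second network is enough to make her follow, and these probabilities can be summed over $t$. What remains is to find a network in which rational neighbors really behave in this way. ⋄

## 3 Main properties

### 3.1 Imitation and agreement

Two familiar properties hold under every prior. The first says that an agent who once has a good guess is unlikely ever to err afterwards.

**Lemma 1.** *Suppose that in period $t$ agent $i$ knows whether an event $E$ holds, and has a guess $b$ with $P(E,\ b\ne\theta)\le\alpha$. Then $P(E,\ a_i(u)\neq\theta\text{ for some }u\ge t)\le2\alpha$.*

**Lemma 2.** *Almost surely, all agents take the same set of actions infinitely often. For each agent, this is the set of actions that are optimal given her limiting information.*

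Lemma 2 adapts arguments of Gale and Kariv (2003), Rosenberg, Solan and Vieille (2009), and Mossel, Sly and Tamuz (2014).

### 3.2 Alibis

For the rest of this section, signals are bounded and $G$ has degrees at most $d$. An alibi is a small network that offers agent $i$ another explanation of what she sees in $G$.

**Definition 1.** An *alibi* for $i$ with horizon $T$ has three parts.

1. A finite connected graph $H$ in which $i$, the *center*, has local network $G_i$. The other agents are *members* or *leaves*. The neighbors of $i$ are members. Each leaf is linked to one member and to nobody else, and each member has at least one leaf.
2. A random nonempty set of members, the *experts*, independent of the state and the signals.
3. A *script*, which prescribes actions to some members, in some of the periods $3,\dots,T$, after some sequences of observed actions.

In *scripted play*, everyone follows (2) in period 1, and experts play $\theta$ from period 2 on. The others follow (2) in period 2, and then obey the script wherever it applies. Elsewhere they use *free strategies*. These are arbitrary functions of their own signals and observed actions, which do not depend on who the experts are.

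The alibi is *$\kappa$-credible* if two conditions hold for all free strategies:

- each scripted action equals $\theta$ with probability at least $\frac12+\kappa$, given the member's signal, the actions she has observed, and the fact that she is not an expert;
- all neighbors of $i$ play $\theta$ in period $T$.

We let these neighbors play $\theta$ after period $T$ as well. Define $Q^H_\theta(h)$ for the center in scripted play as in (1), and put

$$\Delta^H(x,h)=e^xQ_1^H(h)-Q_0^H(h).$$

A *plan* on $G$ prescribes each agent's action in every period $t\ge3$ as a function of the actions she has observed. *Planned play* follows (2) and then the plan. It defines $Q^G_\theta$, $\Delta^G$ and $J(h)$ in the same way.

Finally, choose for each agent a set of *regular* histories. These must have positive probability in planned play, and the set must be closed under truncation. The *exception probability* $\ell$ is an upper bound, in both states, on the probability that some agent ever has a history that is not regular in planned play.

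**Proposition 1.** *Fix $d$, a bounded signal structure and $\kappa>0$. There is a constant $C_0$ such that the following holds for all large $n$.*

*Take a plan on $G$, and regular histories with exception probability $\ell$. For each $z$ in a finite set $Z$, take a weight $w_z>0$ and, for every $i$, a $\kappa$-credible alibi $H(i,z)$ with horizon $T$ and at most $S_z$ agents. Assume $|Z|,T,S_z\le n^{1/10}$, and put $W=(d^2+5)\sum_zw_zS_z$. Suppose that*

$$(2b-1)\Big[\Delta^G(x,h)+\sum_zw_z\Delta^{H(i,z)}(x,h)\Big]>C_0\big(\ell+(1+W)e^{-\sqrt n}\big)\tag{3}$$

*for every $i$, every regular history $h$ of length at least two with planned next action $b$, almost every $x\in J(h)$, and all free strategies.*

*Then there is a prior with $\pi(G)\ge1/(1+W)$ such that, given $\Gamma=G$ and either state, Bayesian play equals planned play in all periods with probability at least $1-\ell$.*

An expert is created by linking a member to at least half of the population, whose first actions reveal the state to her. Her neighbors in the alibi cannot see these links. One network can hold many alibis side by side, which is why $W$ does not grow with the number of agents who need them.

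### 3.3 Rules of thumb as Bayesian behavior

An *imitation rule* is a plan of the following form. In period 3, agent $i$ copies the previous action of a designated neighbor $j(i)$. For $t\ge3$ she plays

$$a_i(t+1)=f_{i,t}\big((a_j(t))_{j\in N_i}\big),$$

where $f_{i,t}(\mathbf 1)=1$ and $f_{i,t}(\mathbf 1-y)=1-f_{i,t}(y)$. Thus she follows unanimous neighbors and treats the two actions symmetrically. When her neighbors disagree, she may side with the majority, the minority or a favorite friend.

Let $\tau_i$ be the least $\tau\ge3$ such that all of $i$'s neighbors take one and the same action in all periods from $\tau$ on. Put $R=\lceil\sqrt{\log n}\,\rceil$. The rule is *$A$-fast* if, in planned play, $P_\theta(\tau_i\ge\tau)\le Ae^{-\tau^4}$ for all $i$, both states and all $3\le\tau\le R+1$.

**Proposition 2.** *Fix $d$, $A$ and a bounded signal structure. There is $c>0$ such that the following holds for all large $n$. For every $A$-fast imitation rule on a network $G$ with degrees at most $d$, there is a prior with $\pi(G)\ge c$ under which, given $\Gamma=G$ and either state, Bayesian play follows the rule forever with probability at least $1-n^{-2}$.*

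In the alibis, each neighbor copies a different source in each period. Each source is very likely to be an expert even when all earlier sources are not, so the latest source is always the most trustworthy. When the center's neighbors split into two sides, the side she is meant to follow is given the more trustworthy source.

## 4 Learning outcomes with local network knowledge

### 4.1 Hubs or unbounded signals guarantee learning

**Proposition 3.** *(1) Under any prior, if $\pi(G)>0$ and some agent has $k$ neighbors in $G$, then*

$$P(\text{society does not learn}\mid\Gamma=G)\le 2e^{-k(\delta_1-\delta_0)^2/2}/\pi(G).$$

*(2) If signals are unbounded, the probability of learning tends to one as $n\to\infty$, uniformly over priors.*

A hub learns from first-period actions, which she can interpret without knowing the network. Agreement then carries her conclusion to everyone. Part (2) uses the argument of Mossel et al. (2020).

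### 4.2 When a little doubt prevents learning

Signals are *rare news with frequency $\delta$ and skew $\beta$* if $\delta_0=\delta$ and every positive signal value is at least $\beta$ times the absolute value of every negative one.

**Theorem 1.** *For every $d\ge2$ and $\delta>0$ there is a constant $C$ with the following property. Let signals be rare news with frequency $\delta$ and skew $\beta=6d^5$, bounded by $L\le\delta/8$. Then for all large $n$ and every network $G$ with $n$ agents and degrees at most $d$, there is a prior with*

$$\pi(G)\ge1-CL$$

*such that, given $\Gamma=G$ and either state, with probability at least $1-1/n$ every agent plays 1 in every period after $\lceil\log^2n\rceil$.*

Such signals exist with $L$ arbitrarily small. Fix $\delta=1/(4\beta)$, and let $x=\log(1+\eta\xi)$ for small $\eta>0$. In state 0, let $\xi$ be uniform on $[1,2]$ with probability $\delta$, and uniform on $[-3\delta/(1-\delta),0]$ otherwise. Then we may take $L=2\eta$. So for any $\varepsilon>0$ there are signals for which a doubt of $\varepsilon$ raises the probability of a wrong consensus from almost zero to at least $\frac12-\varepsilon$. This applies to circles, lattices, expanders and social quilts of bounded degree.

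For this family, the order of the doubt cannot be improved. In every period, each agent is right with probability at least $(1+\delta_1-\delta_0)/2$. The conclusion of Theorem 1 therefore requires $1-\pi(G)\ge\delta_1-\delta_0-o(1)$, and here $\delta_1-\delta_0=3\delta\eta/2$.

The proof completes Example 1. In the alibi, the center's neighbors share a friend whom they believe to be an expert. They defer to her until word arrives from a true expert. If she is not an expert, their deference keeps her from learning anything new, so she never gives herself away. A late switch can then come only from the true expert.

### 4.3 When the crowd is wrong in both states

The behavior in Theorem 1 favors one action, which is impossible with symmetric signals. The next result covers all bounded signals. Call a network *locally sparse* if no ball of radius $2R$ contains more than one cycle. For fixed $d\ge3$, a uniformly random $d$-regular graph is connected and locally sparse with probability tending to one (Wormald 1981; Lubetzky and Sly 2010, Lemma 2.1).

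**Theorem 2.** *For every bounded signal structure and every sufficiently large $d$, there is $c>0$ with the following property. For all large $n$ and every locally sparse $d$-regular network $G$ with $n$ agents, there is a prior with $\pi(G)\ge c$ such that, given $\Gamma=G$ and either state, with probability at least $1-1/n$ every agent plays $1-\theta$ from period $O(\log\log n)$ on.*

We apply Proposition 2 to a rule with three phases. The first makes mistakes fairly common, while leaving them in the minority. In the second, agents side with the minority of the neighbors they consult. The third uses majority votes to spread the resulting error, as in Valiant's (1984) amplification argument.

### 4.4 A characterization

**Definition 2.** A sequence of networks $G^n$, with populations tending to infinity, is *robustly wise* for a signal structure if $P(\text{society learns}\mid\Gamma=G^n)\to1$ under every sequence of priors $\pi^n$ with $\inf_n\pi^n(G^n)>0$.

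**Theorem 3.** *(1) Let signals be either bounded or unbounded. Every sequence of networks is robustly wise if and only if the signals are unbounded.*

*(2) A sequence of networks is robustly wise for every signal structure if and only if its maximum degree tends to infinity.*

## 5 Extensions and discussions

### 5.1 Richer messages

**Proposition 4.** *Suppose signals are bounded, and agents report their posteriors to their neighbors in place of actions. Under every prior, each agent's posterior converges almost surely to the posterior given all $n$ signals.*

The argument is that of DeMarzo and Skiadas (1999) and Ostrovsky (2012), which needs no knowledge of the network. Thus, with one signal per agent, local knowledge alone does no lasting harm to Bayesian agents. By the benchmark, coarse actions alone do almost none in a large society. The failures in Section 4 arise from the two together.

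### 5.2 Concluding remarks

With bounded signals, the wisdom of a rational crowd depends on what its members believe about links they cannot see. Proposition 2 also suggests caution in testing learning models. Behavior that looks like a rule of thumb may be exactly Bayesian if subjects are unsure of the network.

Our priors are constructed for the purpose, and we do not claim that learning fails under typical priors. The alternative networks contain agents of high degree. We leave open whether failure is possible when all networks in the support obey one degree bound. We also do not treat forward-looking agents, or failures with signals that are unbounded on one side only.

## References

Breza, Emily, Arun G. Chandrasekhar, and Alireza Tahbaz-Salehi. 2018. "Seeing the Forest for the Trees? An Investigation of Network Knowledge." arXiv:1802.08194.

DeMarzo, Peter, and Costis Skiadas. 1999. "On the Uniqueness of Fully Informative Rational Expectations Equilibria." *Economic Theory*, 13(1): 1–24.

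Gale, Douglas, and Shachar Kariv. 2003. "Bayesian Learning in Social Networks." *Games and Economic Behavior*, 45(2): 329–346.

Golub, Benjamin, and Matthew O. Jackson. 2010. "Naive Learning in Social Networks and the Wisdom of Crowds." *American Economic Journal: Microeconomics*, 2(1): 112–149.

Hązła, Jan, Ali Jadbabaie, Elchanan Mossel, and M. Amin Rahimian. 2021. "Bayesian Decision Making in Groups Is Hard." *Operations Research*, 69(2): 632–654.

Jackson, Matthew O., Suraj Malladi, and David McAdams. 2026. "The Fragility of Social Learning with Noisy Messages." arXiv:2608.18283.

Li, Wei, and Xu Tan. 2016. "Learning in Local Networks." Working paper.

Li, Wei, and Xu Tan. 2020. "Locally Bayesian Learning in Networks." *Theoretical Economics*, 15(1): 239–278.

Lobel, Ilan, and Evan Sadler. 2015. "Information Diffusion in Networks through Social Learning." *Theoretical Economics*, 10(3): 807–851.

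Lubetzky, Eyal, and Allan Sly. 2010. "Cutoff Phenomena for Random Walks on Random Regular Graphs." *Duke Mathematical Journal*, 153(3): 475–510.

Mossel, Elchanan, Manuel Mueller-Frank, Allan Sly, and Omer Tamuz. 2020. "Social Learning Equilibria." *Econometrica*, 88(3): 1235–1267.

Mossel, Elchanan, Allan Sly, and Omer Tamuz. 2014. "Asymptotic Learning on Bayesian Social Networks." *Probability Theory and Related Fields*, 158: 127–157.

Mossel, Elchanan, Allan Sly, and Omer Tamuz. 2015. "Strategic Learning and the Topology of Social Networks." *Econometrica*, 83(5): 1755–1794.

Ostrovsky, Michael. 2012. "Information Aggregation in Dynamic Markets with Strategic Traders." *Econometrica*, 80(6): 2595–2647.

Rosenberg, Dinah, Eilon Solan, and Nicolas Vieille. 2009. "Informational Externalities and Emergence of Consensus." *Games and Economic Behavior*, 66(2): 979–994.

Rubinstein, Ariel. 1989. "The Electronic Mail Game: Strategic Behavior under 'Almost Common Knowledge'." *American Economic Review*, 79(3): 385–391.

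Smith, Lones, and Peter Sørensen. 2000. "Pathological Outcomes of Observational Learning." *Econometrica*, 68(2): 371–398.

Valiant, Leslie G. 1984. "Short Monotone Formulae for the Majority Function." *Journal of Algorithms*, 5(3): 363–366.

Weinstein, Jonathan, and Muhamet Yildiz. 2007. "A Structure Theorem for Rationalizability with Application to Robust Predictions of Refinements." *Econometrica*, 75(2): 365–400.

Wormald, Nicholas C. 1981. "The Asymptotic Connectivity of Labelled Regular Graphs." *Journal of Combinatorial Theory, Series B*, 31(2): 156–167.

## Appendix: Proofs

We use three elementary facts about bounded signals.

**(F1)** If a random variable is a function of at most $S$ signals, its laws in the two states are within a factor $e^{LS}$ of each other.

**(F2)** In scripted play, making a member an expert cannot change the action of an agent at distance $r$ from her before period $r+2$.

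**(F3)** In planned play, $J(h)$ is determined by (2), so it ranges over a finite list of sets that depends only on $d$ and the signal structure. Hence $F_\theta(J(h))\ge c_0$ for all regular $h$, where $c_0>0$ is a constant.

**Proof of Lemma 1.** Let $\sigma$ be the first period $u\ge t$ with $a_i(u)\ne b$. The event $E\cap\{\sigma=u\}$ is known to $i$ in period $u$. Optimality gives

$$P(E,\sigma=u,\theta=b)\le P(E,\sigma=u,\theta\neq b).$$

Summing over $u$ yields $P(E,\sigma<\infty,\theta=b)\le\alpha$. An error on $E$ requires either this event or $b\ne\theta$. ∎

**Proof of Lemma 2.** Let $p_i$ be $i$'s limiting posterior on state 1, and let $C_i$ be the set of actions she takes infinitely often. By martingale convergence, every action in $C_i$ is optimal at $p_i$.

For the converse, we must rule out that $p_i=\frac12$ while her actions are eventually constant. Fix an eventually constant sequence, and hold her actions fixed at it. The resulting histories $h_t$ are independent of $x_i$ given $\theta$. If she really plays this sequence and $p_i=\frac12$, then (1) gives $x_i=\lim_t\log(Q_0(h_t)/Q_1(h_t))$. This has probability zero because $x_i$ is atomless. There are only countably many such sequences.

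Next, let $E$ be the event that $i$ and $j$ are linked, which both of them observe. On $E$ each can copy the other. So $P(E,a_i(t)=\theta)$ and $P(E,a_j(t)=\theta)$ have the same limit $v$, and

$$v=\mathbb E[\mathbf 1_E\max(p_i,1-p_i)]=\mathbb E[\mathbf 1_E\max(p_j,1-p_j)].$$

Let $b$ be $\max C_j$ or $\min C_j$. It is optimal for $j$, so $P(E,b=\theta)=v$. On $E$, agent $i$ knows $b$ in the limit, so it is almost surely optimal for her too. Thus $C_j\subseteq C_i$ on $E$. Symmetry and connectedness finish the proof. ∎

**Proof of Proposition 1.**

*Step 1: The prior.* Color the agents with $d^2+1$ colors so that agents within distance two in $G$ have different colors. For each $z$, cut the color classes into blocks of at most $n/(2S_z)$ agents. This takes at most $d^2+1+4S_z\le(d^2+5)S_z$ blocks.

For each $z$ and each block, form a *layout*. It contains disjoint copies of $H(i,z)$, one for each $i$ in the block. The agents of $g_i$ keep their own positions, and distinct other agents fill the remaining positions. The unused agents, at least $n/2$ of them, form a clique called the *pool*. Experts are drawn independently in each copy and are linked to the whole pool. The resulting graph is connected.

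Fill the layouts one at a time, members first. Choose each leaf of a member $v$ among the unused agents who are not her neighbors in $G$ or in an alibi of an earlier layout. Only $O(n^{3/10})$ agents are excluded, so this is possible for large $n$. The construction has two consequences.

(a) Agent $i$ has local network $G_i$ only if $\Gamma=G$ or she is a center. Indeed, members and leaves have a neighbor whom they do not have in $G$, and pool agents have more than $d$ neighbors.

(b) The local network of a non-expert member reveals the layout and the fact that she is not an expert, and it does not depend on who the experts are. Indeed, her degree, together with (a), shows that she is a non-expert member. And of any two layouts in which she is a member, the later one gives her a new leaf.

Give weight 1 to $G$ and weight $w_z$ to each layout with index $z$, and normalize. Then $\pi(G)\ge1/(1+W)$. Each agent $i$ is the center of $H(i,z)$ with probability $w_z\pi(G)$.

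*Step 2: Scripts are followed.* An agent with $k$ neighbors can guess the state in period 2 by comparing their average first action with $(\delta_0+\delta_1)/2$. By Hoeffding's inequality, her error probability is at most

$$e^{-k(\delta_1-\delta_0)^2/2}.\tag{4}$$

By Lemma 1 and a union bound, the probability $\alpha$ that some expert ever errs after period 1 in Bayesian play is $e^{-\Omega(n)}$.

Define *ideal play* on the same probability space. In it, experts play $\theta$ from period 2 on, non-expert members obey their scripts, and all other decisions follow the Bayesian strategies. The local networks of non-experts in an alibi do not depend on who the experts are. So each alibi runs its scripted play, with the Bayesian strategies as free strategies.

Let $\varepsilon_t$ be the probability that the two plays differ by period $t$. Then $\varepsilon_1=0$. Fix an agent and the period $t+1\le T$. Let $D$ be the set of her signals and histories at which a script prescribes some action $b$ but her Bayesian strategy chooses $1-b$. This is well defined by (b). Put

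$$Y=\mathbf 1_D\,(2\cdot\mathbf 1\{b=\theta\}-1).$$

In Bayesian play, $\mathbb EY\le0$ by optimality. In ideal play, $\mathbb EY\ge2\kappa P(D)$ by credibility and (b). The two expectations differ by at most $2\varepsilon_t$. Hence $P(D)\le\varepsilon_t/\kappa$ in ideal play, and

$$\varepsilon_{t+1}\le(1+n/\kappa)\varepsilon_t+\alpha.$$

Since $T\le n^{1/10}$, we get $\varepsilon_T=e^{-\Omega(n)}$.

A non-expert neighbor of a center knows her role, and she plays $\theta$ in period $T$ of ideal play. By Lemma 1, the probability that she has this role and errs in some period from $T$ on is at most $2\varepsilon_T$. Consequently, in each state and outside an event of probability $e^{-\sqrt n}$, the neighbors of all centers act as in scripted play in all periods.

*Step 3: The plan is followed.* We show by induction on $t\ge2$ that the Bayesian action is the planned one at every regular history $h$ of length $t$, for almost every $x\in J(h)$.

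Assume this for all shorter regular histories. On $\Gamma=G$, Bayesian and planned play then agree through period $t$, except with conditional probability at most $\ell$. Moreover, up to a null set, the Bayesian strategy produces the agent's own actions in $h$ exactly when $x\in J(h)$. Using (a), Step 2, (1) and (F3), we obtain

$$\Big|\frac{Q_\theta(h)}{\pi(G)}-Q^G_\theta(h)-\sum_zw_zQ_\theta^{H(i,z)}(h)\Big|\le\frac{\ell+(1+W)e^{-\sqrt n}}{c_0}.$$

With $C_0=(1+e^L)/c_0$, condition (3) implies $(2b-1)\big(e^xQ_1(h)-Q_0(h)\big)>0$. So the Bayesian action is $b$. Thus on $G$ the two plays agree forever whenever all planned histories are regular. ∎

**Proof of Proposition 2.** Call a history regular if it is a truncation of an infinite history that has $\tau_i\le R$ and positive probability in planned play. There are finitely many infinite histories with $\tau_i\le R$, so we may take $\ell=nAe^{-R^4}$.

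*Step 1: The alibis.* An index is $z=(\tau;y_3,\dots,y_{\tau-1})$, with $3\le\tau\le R$ and $y_t\in\{0,1\}^d$. The first $|N_i|$ coordinates of $y_t$ describe actions of $i$'s neighbors, and we ignore the rest.

For $3\le t<\tau$, let $B_t$ be the set of neighbors whose action in $y_t$ equals $f_{i,t}(y_t)$. It is nonempty, because the rule follows unanimity. Put $B_2=\{j(i)\}$ and $B_\tau=N_i$. Call $N_i\setminus B_t$ and $B_t$ the *sides* of period $t$.

Start from $G_i$. For each $3\le t\le\tau$ and each nonempty side of period $t$, add a *line*. This is a path of new members $v_2,\dots,v_{t-1}$, with $v_{t-1}$ linked to everyone on that side. Its *source* is $v_2$. Order the lines by period, placing the line of $B_t$ last within its period. Call their sources $s_2,\dots,s_m$, and put $s_1=j(i)$. Then $m\le2\tau$.

Give $M$ leaves to each source and each neighbor of $i$, where $M$ is the least integer with $M\min(\lambda_0,\lambda_1)>(d+\tau+1)L$. By (2), if the leaves of such a non-expert agree in period 1, she copies them in period 2. Give one leaf to every other member. The number of agents is at most some $S=O(\tau^2)$.

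Put $\gamma=e^{-LS}/3$. Draw $K\in\{0,\dots,m-1\}$ with $P(K=k)$ proportional to $\gamma^k$. The experts are the $s_l$ with $l>K$.

The script has horizon $R$ and three clauses.

- Each $v_u$ with $u\ge3$ copies, in period $u$, the previous action of $v_{u-1}$.
- In each period $3\le t\le\tau$, each neighbor of $i$ copies the previous action of the end of her period-$t$ line.
- After period $\tau$, the neighbors of $i$ repeat their own actions.

The source $s_m$ is always an expert, so the neighbors play $\theta$ from period $\tau$ on.

In each period $3\le t<\tau$, the neighbors on one side all take the same action. Their profile is therefore $y_t$, $\mathbf 1-y_t$ or unanimous. In each case the rule tells the center to copy $B_t$ in period $t+1$. This is also true for $t=2$ and $t=\tau$.

*Step 2: Copying is optimal.* Consider either a non-expert member who is scripted to copy along a line, or the center when she is to copy $B_t$. Let $b$ be the action to be copied and $s_l$ its source. Let $I$ be the rest of her information, including her signal.

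If $K<l$, then $b=\theta$. If $K\ge l-1$, the agent is not an expert, and all experts lie among $s_l,\dots,s_m$. In this case we claim that $I$ is the same function of the signals as it would be with no experts.

By (F2), the source of a period-$t'$ line cannot affect $v_u$ on its line before period $u$, or its own side before period $t'$. It affects the other neighbors of $i$, and the other lines, later still. We check the three kinds of agent.

- For $v_u$ in period $u$, the only observation that can be affected is the last action of $v_{u-1}$.
- For a neighbor in period $t$, it is the last action of the end of her own period-$t$ line.
- For the center in period $t+1$, it is the period-$t$ action of $B_t$. For $t\ge3$ this is because the other line of period $t$ has a smaller index. For $t=2$ it follows from (2).

This proves the claim.

Let $\mu_\theta$ be the law of $I$ with no experts. For a fixed value of $b$, the joint law of $(I,b)$ in state $b$ is at least $P(K=l-1)\mu_b$. In state $1-b$ it is, by (F1), at most

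$$P(K\ge l)\,\mu_{1-b}\le\tfrac32\gamma\,P(K=l-1)\,e^{LS}\mu_b=\tfrac12P(K=l-1)\,\mu_b.$$

So the posterior odds of $b$ are at least two, and the alibi is $\frac16$-credible. For the center, with planned action $b$, the same bound gives

$$(2b-1)\Delta^H(x,h)\ge\tfrac12e^{-L}Q_b^H(h)\ge0.\tag{5}$$

This also holds for histories longer than $\tau$, where $b=\theta$ surely.

*Step 3: The weights.* Given a regular history $h$, choose an infinite continuation of positive probability with the least value $\tau$ of $\tau_i$. Let $z$ record $\tau$ and the profiles of this continuation.

Consider the following event in $H(i,z)$. First, $K=m-1$. Second, the signal of each neighbor matches her first action in $h$. Third, the signals of her leaves match her second action. Fourth, the signals of the leaves of each of $s_2,\dots,s_{m-1}$ match the action of its side. In state $b$, this event produces $h$. Hence

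$$Q_b^{H(i,z)}(h)\ge\tfrac23\gamma^{m-1}\min(\delta_0,1-\delta_1)^S=e^{-O(\tau^3)}.$$

On $G$, the history $h$ almost surely implies $\tau_i\ge\tau$. By (F3), $|\Delta^G(x,h)|\le e^LAe^{-\tau^4}/c_0$.

Take $w_z=C'e^{-\tau^4/2}$ for a large constant $C'$. By (5), the left side of (3) is then at least $e^{-3\tau^4/4}\ge e^{-3R^4/4}$. There are at most $2^{d\tau}$ indices for each $\tau$, so $|Z|=n^{o(1)}$ and $W$ is bounded independently of $n$. Since $R^4\sim\log^2n$, condition (3) holds for large $n$, and $\ell\le n^{-2}$. Proposition 1 completes the proof. ∎

**Proof of Proposition 3.** (1) Apply Lemma 1 and (4) to the event that this agent has $k$ neighbors. If she plays $\theta$ from period 2 on, society learns by Lemma 2.

(2) Let $E$ be the event that action 1 is taken infinitely often. Fix $M>0$, and put $\phi=F_0(x<-M)>0$. By Lemma 2, each agent knows in the limit whether $E$ holds, and finds action 1 optimal on it. Hence

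$$P_0(E,x_i<-M)\le P_1(E,x_i<-M)\le e^{-M}\phi.$$

Average this over $i$. In state 0, the fraction of signals below $-M$ has mean $\phi$ and standard deviation at most $n^{-1/2}$. So $P_0(E)\le e^{-M}+n^{-1/2}/\phi$. Let $n$ and then $M$ tend to infinity. State 1 is symmetric. ∎

**Proof of Theorem 1.** Let $a$ be the essential supremum of $|x|$ over negative signals. Positive signals are at least $\beta a$, and $\beta a\le L\le1$. Thus $\lambda_0\le a$ and $\lambda_1\ge\beta a$. We record two consequences.

First, among at most $\beta$ signals, one positive sign outweighs all the negative ones by at least $a$ in log-likelihood. In particular, an agent with fewer than $\beta$ neighbors plays 1 in period 2 exactly when she or a neighbor did so in period 1.

Second, writing $\mathbb E_\theta$ for expectation in state $\theta$,

$$\delta_1\beta a/2\le\mathbb E_1[1-e^{-x};x>0]=\delta_1-\delta_0=\mathbb E_0[1-e^x;x<0]\le a.$$

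So $\delta_1\le2/\beta$. Any $2d+6$ given signals are therefore all negative with probability at least $\frac34$, in either state.

*Step 1: The plan.* Agent $i$ plays 1 exactly when someone in $g_i$ has played 1 before. Let $r_i$ be her distance to the nearest positive signal. She plays 1 from period $r_i+1$ on. If $r_i=t\ge1$, her first neighbor switches in period $t$, and all her neighbors switch by period $t+2$. Linked neighbors switch at most one period apart.

Put $T=\lceil\log^2n\rceil$. The regular histories are the truncations of infinite histories that have $r_i\le T$ and positive probability. Every ball of radius $T$ contains at least $T$ agents, so we may take $\ell=ne^{-\delta T}$.

*Step 2: The alibis.* An index is $z=(t,o)$, with $4\le t\le T$ and $o\in\{0,1,2\}^d$. Give neighbor $j$ the date $t_j=t+o_j$. If two linked neighbors would have dates two apart, use $o=0$ for this center.

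Start from $G_i$. Add a member $s$ linked to all of $N_i$. Add a path of members $v_2,\dots,v_{t+1}$, and link each $j\in N_i$ to $v_{t_j-1}$. Give every member one leaf. There are at most $S=2t+2d+3$ agents, each with at most $d+3$ neighbors. Put $\gamma=e^{-LS}/3$. The member $v_2$ is always an expert, and $s$ is an expert with probability $1-\gamma$. There are no other experts.

The script has horizon $T+2$ and three clauses.

1. Each $v_u$ with $u\ge3$ copies the previous action of $v_{u-1}$ in period $u$. Each $j\in N_i$ copies the previous action of $v_{t_j-1}$ in period $t_j$, and repeats it afterwards.
2. In a period $3\le u<t_j$, neighbor $j$ plays $b$ if $s$ has played $b$ in all of the periods $2,\dots,u-1$.
3. In a period $3\le u\le t$, member $s$ plays 0 if she and all her neighbors played 0 in period 1, and the agents of $N_i$ have played only 0 so far.

Let $U$ consist of $s$, the agents of $N_i$, and all their neighbors. Then $|U|\le2d+6$. Call the alibi *quiet* if everyone in $U$ plays 0 in period 1. Induction on the period gives the following property.

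(Q) If the alibi is quiet and $s$ is not an expert, then $s$ plays 0 through period $t$. Each $j\in N_i$ plays 0 before period $t_j$, and $\theta$ from then on.

*Step 3: Credibility.* The actions in clause 1 equal $\theta$ surely.

For clause 2, assign level $u$ to $v_u$, level $t_j$ to $j$, and level $t+1$ to $i$ and $s$. Give each leaf the level of its member plus one. The levels of linked agents differ by at most one. By (F2), the expertise of $v_2$ affects no agent before the period equal to her level. It therefore does not affect $j$'s information in any period $u<t_j$.

Let $\mu_\theta$ be the law of that information when there are no experts and $s$ is held at $b$ from period 2 on. On the event in clause 2, the law of $j$'s information is at least $(1-\gamma)\mu_b$ in state $b$. It is at most $\gamma\mu_{1-b}$ in state $1-b$. By (F1), the odds of $b$ are at least $(1-\gamma)/(\gamma e^{LS})\ge2$.

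For clause 3, the condition holds exactly when the alibi is quiet, by (Q) and the rule for period 2. So $s$ knows that all signals in $U$ are negative. Her further information concerns only her own signal and that of her leaf, both of which are negative. Her log-odds of state 1 are therefore at most $-\lambda_0$. Hence the alibis are $\kappa$-credible for some $\kappa>0$ that depends only on the signal structure.

*Step 4: Condition (3).* A regular history of length at least two is *silent* if it contains no 1. Otherwise it determines $r_i$. It is *early* if $r_i\le3$, and *late* if $r_i\ge4$.

*Silent histories.* The planned action is 0. On $G$, silence means that all signals in some ball are negative, so $\Delta^G\le0$.

In an alibi, silence of length two likewise means that certain signals in $U$ are negative. This gives $-\Delta^H\ge\frac34(1-e^{-\lambda_0})$. Longer silence occurs in state 0 whenever the alibi is quiet and $s$ is an expert. In state 1 it requires that $s$ not be an expert. So $-\Delta^H\ge\frac34(1-\gamma)-\gamma\ge\frac16$.

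*Early histories.* The planned action is 1. On $G$, the history is determined by the signs of the signals within distance five of $i$. There are at most $\beta$ of them, and at least one is positive. Hence

$$\Delta^G\ge(e^a-1)Q_0^G(h)\ge(e^a-1)\delta^\beta.$$

We claim that $\Delta^H\ge0$ in every alibi. For length two, the same argument applies to the signs in $U$. In a longer early history, some neighbor plays 1 in period 3. In an alibi all neighbors copy $s$ in that period. So $Q^H_\theta(h)=0$ unless all of them play 1 in $h$ from period 3 on. In that case, let $h'$ be the first two periods of $h$, whose probability does not depend on who the experts are. Then

$$Q_0^H(h)\le\gamma Q_0^H(h'),\qquad Q_1^H(h)\ge(1-\gamma)Q_1^H(h').$$

By (F1), $e^xQ_1^H(h')\ge e^{-LS}Q_0^H(h')$, and the claim follows.

*Late histories.* The planned action is 1, and the first three periods are silent. No alibi produces such a history in state 0. If $s$ is an expert, the neighbors play 0 from period 3 on. If she is not, three silent periods imply that the alibi is quiet, and (Q) gives the same conclusion. So $\Delta^H\ge0$ in every alibi.

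Let $t=r_i$. Choose $o$ to match the switching dates in a possible continuation of $h$. For this index, (Q) gives

$$\Delta^H\ge\tfrac34e^{-L}\gamma=\tfrac14e^{-L(2t+2d+4)}.$$

On $G$, let $V\ge t$ be the number of agents within distance $t-1$ of $i$. All their signals are negative, so $Q_0^G(h)\le e^{-\delta(V-1)}$. The history is determined by the signals within distance $t+2$, of which there are at most $(d+1)^3V$. By (F1),

$$-\Delta^G\le L(d+1)^3V e^{-\delta(V-1)}\le C_1Le^{-\delta t/2},$$

where $C_1$ depends only on $d$ and $\delta$.

*Step 5: The weights.* Put

$$w_{(t,o)}=8C_1L\exp\big(-\delta t/2+L(2t+2d+4)\big).$$

At late histories, the left side of (3) is at least $C_1Le^{-\delta T/2}$. At silent and early histories, it is at least a positive constant independent of $n$.

Because $L\le\delta/8$, the weights are at most a constant times $Le^{-\delta t/4}$. Hence $W\le CL$, with $C$ depending only on $d$ and $\delta$. The right side of (3) is $O(ne^{-\delta T}+e^{-\sqrt n})=o(e^{-\delta T/2})$. So Proposition 1 applies for large $n$, with $\pi(G)\ge1-CL$. Outside the exceptional event, which has probability at most $\ell\le1/n$, everyone plays 1 after period $T$. ∎

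**Proof of Theorem 2.**

*Step 1: Errors in period 2.* Let $q_\theta$ be the probability, in state $\theta$, that an agent with $d$ neighbors errs in period 2. We show that $q_\theta\to0$ and that $q_0/q_1$ stays bounded away from zero and infinity as $d\to\infty$.

Let $Y$ be the number of her neighbors who play 1 in period 1. The log-likelihood ratio of $Y=k$ is $k\lambda_1-(d-k)\lambda_0$. It vanishes at $k=\alpha d$, where $\alpha=\lambda_0/(\lambda_0+\lambda_1)$. Its mean is negative in state 0 and positive in state 1, so $\delta_0<\alpha<\delta_1$.

Put $k^*=\lfloor\alpha d\rfloor$. Since signals are bounded, there is an integer $k_0$, independent of $d$, such that she plays 1 if $Y\ge k^*+k_0$ and 0 if $Y\le k^*-k_0$. In particular, $q_\theta\to0$.

The ratio $P_0(Y=k+1)/P_0(Y=k)$ decreases in $k$. For $|k-k^*|\le k_0$, it tends to a limit in $(0,1)$. Hence $q_0$ is within a constant factor of $P_0(Y=k^*)$. Likewise, $q_1$ is within a constant factor of $P_1(Y=k^*)$. These two probabilities differ by a factor of at most $e^{\lambda_0+\lambda_1}$.

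*Step 2: The rule.* Delete one link from each cycle of length at most $2R+2$, and call the result $G'$. By local sparseness, at most one deleted link touches any $g_i$. Orient $G'$ so that in-degrees and out-degrees differ by at most one at every agent, as is possible in any graph. Each agent then has at least $(d-2)/2$ in-neighbors.

Let $D$ be the largest odd integer not exceeding $(d-2)/2$, and call $D$ of her in-neighbors her *advisers*. Choose as $j(i)$ an adviser who touches no deleted link. After copying $j(i)$ in period 3, agent $i$ proceeds as follows.

1. For $r$ periods, she plays the sum modulo two of the previous actions of three advisers.
2. For one period, she follows her $D$ advisers if they are unanimous, and otherwise takes the action that is rarer among them.
3. From then on, she follows the majority of three advisers.

This is an imitation rule.

Trace an action in a period $3\le t\le R+1$ back to the period-2 actions on which it depends. The walks from agents to advisers never reverse a link, and balls of radius $R$ in $G'$ are trees. The last step of each walk goes to a designated adviser. So distinct walks have distinct endpoints with distinct parents. No endpoint touches a deleted link, so their period-2 actions depend on disjoint sets of signals. Hence, through period $R+1$, the inputs to each decision are i.i.d. given the state.

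In the first phase, an error probability $q$ becomes $q'$ with $1-2q'=(1-2q)^3$. Thus $-\log(1-2q)$ triples in each period. Choose $r$ so that the larger of its two values, one for each state, ends in $[\frac13,1)$. By Step 1, both error probabilities then lie in $[c_1,\frac12(1-e^{-1})]$, where $c_1>0$ is independent of $d$.

By the law of large numbers, for large $d$ the mistaken advisers form a nonempty minority with probability at least $\frac56$. So in period $t_0=r+4$, each agent is right with probability at most $\frac16$.

In the third phase, a probability $p$ of being right becomes at most $3p^2$. Therefore each agent is right in period $t$ with probability at most

$$p_t=2^{-2^{t-t_0}}\qquad(t_0\le t\le R+1).$$

*Step 3: Conclusion.* Once all agents are wrong, the rule keeps them wrong. For $t_0<\tau\le R+1$, it follows that

$$P_\theta(\tau_i\ge\tau)\le d\sum_{t=\tau-1}^{R+1}p_t+np_{R+1}.$$

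Since $n\le e^{R^2}$ and $p_t$ decays doubly exponentially, the rule is $A$-fast for some $A$ that depends only on $d$ and the signal structure. Moreover, $np_t\le n^{-2}$ for some $t=O(\log\log n)$, and this $t$ is at most $R+1$ for large $n$. Proposition 2 now gives the result. ∎

**Proof of Theorem 3.** Both sufficiency claims follow from Proposition 3. For bounded signals, Theorem 2 provides a sequence that is not robustly wise. If the maximum degree does not tend to infinity, some subsequence has degrees at most $d$. Apply Theorem 1 along it, with the signals described after that theorem. Conditional on $G^n$, the probability of learning then tends to $\frac12$ along the subsequence. ∎

**Proof of Proposition 4.** Let $p_i$ be $i$'s limiting posterior, and let $E$ be the event that $i$ and $j$ are linked. Both agents know $Y=\mathbf 1_E(p_i-p_j)$ in the limit. So $\mathbb E[Yp_i]=\mathbb E[Y\theta]=\mathbb E[Yp_j]$, which gives $\mathbb E[Y^2]=0$. By connectedness, all agents share one limit $p$. It is bounded away from 0 and 1, because signals are bounded.

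Let $X=\sum_ix_i$ and $\sigma(u)=e^u/(1+e^u)$. The posterior given the network and all signals is $\sigma(X)$. Agent $i$ knows $x_i$ and $p$, so $\sigma(X)-p$ is orthogonal to $x_i$ and to $\sigma^{-1}(p)$. Summing over $i$ gives

$$\mathbb E\big[(\sigma(X)-p)(X-\sigma^{-1}(p))\big]=0.$$

Since $\sigma$ is strictly increasing, $p=\sigma(X)$ almost surely. ∎
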